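\documentclass[10pt]{article}
\usepackage[a4paper,scale=0.77]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\numberwithin{table}{section}
\allowdisplaybreaks

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

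\title{The Optimal Gap-free Rate of Principal Subspace Estimation\\ for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every covariance spectrum, how accurately a $q$-dimensional subspace computed from $n$ sub-Gaussian samples can capture the $p$ leading principal components.
We assume no eigenvalue gap and no independence between coordinates, only that $n$ is at least a constant multiple of $q$.
The minimax risk is an explicit function of the eigenvalues, up to constant factors, a factor of two in the number $q-p$ of spare dimensions, and a term exponentially small in $n$.
Offline PCA, the usual benchmark for Oja's algorithm, does not attain this risk: in dimension $d$ it may need order $d^{3/2}$ samples where order $d$ suffice.
Our estimator is given the eigenvalues. It multiplies the samples by random complex weights and solves one semidefinite program.
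\end{abstract}

\smallskip
{\bf Key words.} Principal component analysis, Minimax risk, Gap-free bounds, Sub-Gaussian distributions, Oja's algorithm

\smallskip
{\bf AMS subject classifications.} 62H25, 62C20, 60B20, 65F15

\section{Introduction}\label{sec:intro}
Principal component analysis (PCA) summarizes a centered random vector $X\in\mathbb{R}^d$ by the leading eigenvectors of its covariance matrix
\[
\Sigma=U\Lambda U^{\T},\qquad U=[u_1,\dots,u_d],\qquad
\Lambda=\diag(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d>0 .
\]
The task is to estimate $\cU_*=\subspan(u_1,\dots,u_p)$ from i.i.d.\ samples $X^{(1)},\dots,X^{(n)}$.
Offline PCA takes the leading eigenvectors of $\widehat\Sigma=\frac1n\sum_tX^{(t)}(X^{(t)})^{\T}$.
Oja's online algorithm \cite{oja} multiplies a basis matrix by $I+\eta_tX^{(t)}(X^{(t)})^{\T}$ as each sample arrives.

Both methods are usually judged against the minimax lower bound for $\E\N{\sin\Theta}_{\F}^2$ in \cite{vulei,cmw}, which for large $n$ has the order
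\begin{equation}\label{eq:vulei}
\frac{p(d-p)}{n}\,\frac{\lambda_p\lambda_{p+1}}{\gamma^2},\qquad \gamma=\lambda_p-\lambda_{p+1}.
\end{equation}
Following \cite{azl,hnw}, Liang \cite{liang} bounded the error of Oja's algorithm, for sub-Gaussian samples and large $n$, by a multiple of
\begin{equation}\label{eq:phi}
\frac{\varphi(\Lambda)}{n},\qquad
\varphi(\Lambda)=\frac1\gamma\sum_{i\le p<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}.
\end{equation}
This is at most \eqref{eq:vulei}.
The same paper considers a gap-free problem, in which the output may have dimension $q\ge p$, and states upper and lower bounds with $d-q$ and $\lambda_{q+1}$ in place of $d-p$ and $\lambda_{p+1}$.
See \cite{xuli,gkty} for recent analyses of Oja's algorithm.

Optimality in this sense refers to the least favorable spectrum with a given gap.
For other spectra \eqref{eq:vulei} can be far too large, and it is not clear that offline PCA is the right benchmark.
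We therefore study the optimal error for each spectrum separately.
Fix $\psi\ge3$, write $q=p+m<d$, and define
\begin{equation}\label{eq:risk}
\cR_n(m)=\inf_{\dim\widehat\cV=p+m}\ \sup\ \E\N{\sin\Theta(\cU_*,\widehat\cV)}_{\F}^2 .
\end{equation}
The infimum is over all estimators, possibly randomized.
The supremum is over all orthogonal $U$ and all centered distributions with covariance $U\Lambda U^{\T}$ and $\N{\Sigma^{-1/2}X}_{\psi_2}\le\psi$.
This is the distributional assumption of \cite{liang}, and it allows dependent coordinates.
Put
\begin{equation}\label{eq:Gamma}
v_{ij}=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\in(0,\infty],\qquad
\Gamma_n(m)=\min_{k=0,1,2,\dots}\Bigl\{k+\frac1n\sum_{i\le p-k}\ \sum_{j>p+m+k}v_{ij}\Bigr\}.
\end{equation}
We prove that for every $\Lambda,d,p,m$ and every $n\ge Cq$,
\begin{equation}\label{eq:main}
\frac1{72}\,\Gamma_n(2m)\ \le\ \cR_n(m)\ \le\ C\,\Gamma_n(\lfloor m/2\rfloor)+C\ee^{-cn},
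\end{equation}
where $C,c>0$ depend only on $\psi$.
The quantity $v_{ij}/n$ is Anderson's asymptotic variance \cite{anderson} for the pair $(u_i,u_j)$.
Thus one may give up $k$ eigenvectors on each side of the cut at a cost of order $k$, and all remaining pairs contribute their classical variances.
The lower bound uses only Gaussian data.
Taking $m=0$ shows that, apart from the exponential term, the whole sub-Gaussian class has the same minimax rate as the Gaussian model.

The closest earlier result is Wahl's lower bound \cite[Theorem~3]{wahl}, which is the left side of \eqref{eq:main} for $m=0$ up to a constant.
Upper bounds for offline PCA with dependent coordinates involve the relative rank
\[
\mathbf r=\sum_{i\le p}\frac{\lambda_i}{\lambda_i-\lambda_{p+1}}+\sum_{j>p}\frac{\lambda_j}{\lambda_p-\lambda_j}.
\]
Jirak and Wahl \cite{jw1} obtain the rate $\frac1n\sum_{i\le p<j}v_{ij}$, up to a logarithm and under weak moment assumptions, when $n\gtrsim\mathbf r^2$.
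The perturbative bounds of Rei{\ss} and Wahl \cite{rw} require $n\gtrsim\lambda_p\mathbf r/\gamma$.
Without conditions of this kind, empirical eigenvectors can be inconsistent \cite{jw2}.
A related bias occurs for additive heterogeneous noise, where \cite{lww} leaves optimal data-driven correction open.
By \eqref{eq:main}, these conditions are restrictions of PCA and are not needed for the estimation problem itself.
Table~\ref{tab:cmp} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
Paper & Bound & Rate & Sample size & $q>p$\\
\hline
Vu and Lei \cite{vulei} & lower, worst spectrum & \eqref{eq:vulei} & large & No\\
Liang \cite{liang} & upper, Oja's algorithm & \eqref{eq:phi} & beyond a cold start & Yes\\
Jirak and Wahl \cite{jw1} & upper, offline PCA & $\frac1n\sum v_{ij}$, up to a log & $n\gtrsim\mathbf r^2$, up to a log & No\\
Wahl \cite{wahl} & lower, every spectrum & $\Gamma_n(0)$ & any & No\\
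\hline
This paper & both, every spectrum & \eqref{eq:main} & $n\gtrsim q$ & Yes\\
\hline
\end{tabular}
\caption{Bounds for the squared Frobenius error}\label{tab:cmp}
\end{table}

Two further results are of independent interest.
\begin{itemize}
\item A sample covariance matrix with suitable complex weights estimates the resolvent of $\Sigma$ in operator norm, close to the spectrum and without logarithmic loss (Lemma~\ref{lm:resolvent}).
\item For any fixed $p\le q$ there are sub-Gaussian distributions on which offline PCA returns a subspace orthogonal to $\cU_*$ when $d\ll n\ll d^{3/2}$, although $\cR_n(m)=O(d/n)$ (Theorem~\ref{thm:pca}).
\end{itemize}
Our estimator uses $\Lambda$ and $\psi$, as \eqref{eq:risk} permits.
It reads the data once but stores $d\times d$ matrices, so it is not a low-memory replacement for Oja's algorithm.

Section~\ref{sec:prelim} collects standard facts and describes the estimator.
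Section~\ref{sec:main} derives the theorems from two lemmas, which are proved in Section~\ref{sec:proofs}.
Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}
For a real or complex matrix, $K^{\T}$ is the transpose and $K^*$ the conjugate transpose.
The spectral, Frobenius and nuclear norms are $\N K$, $\N K_{\F}$ and $\N K_*$, and $|x|$ is the Euclidean norm of a vector.
The semidefinite order is $\preceq$, and all projectors are orthogonal.
For a random variable, $\N Z_{L^k}=(\E|Z|^k)^{1/k}$.
As in \cite{liang}, $\lambda_{j\sim d}=\lambda_j+\dots+\lambda_d$ and $x\wedge y=\min\{x,y\}$.
Empty sums are zero.
The positive constants $C,c$ depend only on $\psi$ and may change from line to line.

\section{Preliminaries}\label{sec:prelim}
\subsection{Canonical Angles}
Let $\dim\cV=q\ge p$ and let $\Pi_{\cV}$ be the projector onto $\cV$.
The $p$ canonical angles between $\cU_*$ and $\cV$ satisfy
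\begin{equation}\label{eq:loss}
\N{\sin\Theta(\cU_*,\cV)}_{\F}^2=\sum_{i\le p}u_i^{\T}(I-\Pi_{\cV})u_i .
\end{equation}
The matrix $U$ is part of the parameter in \eqref{eq:risk}, so the loss is defined even when eigenvalues coincide.

\begin{lemma}[\cite{dk}]\label{lm:dk}
Let $S,S'$ be Hermitian, and let $\Pi,\Pi'$ project onto invariant subspaces of $S,S'$ respectively.
If $S\preceq xI$ on the first subspace and $S'\succeq yI$ on the second, where $y>x$, then $\N{\Pi\Pi'}\le\N{S-S'}/(y-x)$.
\end{lemma}

\subsection{Orlicz Norms}
For a random vector $Y$, the norm $\N Y_{\psi_2}$ is the smallest $t$ such that $\E\exp((x^{\T}Y)^2/t^2)\le2$ for all unit vectors $x$.

\begin{lemma}\label{lm:subg}
Let $X$ be centered with covariance $\Sigma$, and let $Y=\Sigma^{-1/2}X$ satisfy $\N Y_{\psi_2}\le\psi$.
\begin{enumerate}
\item For every fixed complex matrix $K$ of suitable size and every $k\ge1$,
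\begin{equation}\label{eq:hkz}
\bigl\||KY|\bigr\|_{L^k}\le C(\N K_{\F}+\sqrt k\,\N K),\qquad
\N{Y^{\T}KY}_{L^k}\le C(\N K_*+k\N K).
\end{equation}
\item There is $c>0$ such that, if $b>0$ and $\sum_k\lambda_k/(\lambda_k+b)\le cn$, then with probability at least $1-C\ee^{-cn}$,
\begin{equation}\label{eq:kl}
\tfrac12(\Sigma+bI)\preceq\widehat\Sigma+bI\preceq2(\Sigma+bI).
\end{equation}
\end{enumerate}
\end{lemma}
The first bound in \eqref{eq:hkz} is the moment form of \cite[Theorem~2.1]{hkz}.
The second follows from the first by the singular value decomposition and the Cauchy--Schwarz inequality.
Item~2 is \cite[Theorem~9]{kl} applied to $(\Sigma+bI)^{-1/2}X$.

\subsection{Complex Weights}
Let $w=2\ee^{\ii\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$.
Then $\E w=1$ and $\E w^k=0$ for all $k\ge2$. Summing a geometric series gives
\begin{equation}\label{eq:weight}
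\E\frac{w}{1-w\zeta}=1,\qquad \Bigl|\frac{w}{1-w\zeta}\Bigr|\le4,\qquad\text{for all }\zeta\in\mathbb{C}\text{ with }|\zeta|\le\tfrac14 .
\end{equation}
Take independent copies $w_1,\dots,w_n$, independent of the samples, and put
\[
H=\frac1n\sum_{t=1}^nw_tX^{(t)}(X^{(t)})^{\T},\qquad G(z)=(zI-H)^{-1}.
\]
These matrices are complex symmetric.
In a rank-one update of a resolvent, $\zeta$ is a quadratic form in the new sample, and it need not concentrate when the coordinates are dependent.
Identity \eqref{eq:weight} removes it from the mean of the update.

The weights have an interpretation in terms of Oja's algorithm.
Averaging over them deletes every product in which a sample is repeated, so
\[
\E_w\exp(\eta nH)=\frac1{n!}\sum_{\pi}\prod_{t=1}^n\bigl[I+\eta X^{(\pi(t))}(X^{(\pi(t))})^{\T}\bigr].
\]
The right side is Oja's matrix product averaged over all orderings $\pi$ of the data.
Complex random variables were used to cancel moments by Stefanski \cite{stefanski}, and the effect of asymmetry on eigenvalue bias was studied in \cite{ccf}.
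See \cite{ck} for general bias corrections of smooth functionals.

\subsection{Detailed Algorithm and Assumptions}\label{ssec:alg}
Throughout, $C_1$ is a sufficiently large constant depending only on $\psi$.

\begin{assumption}\label{asm}
The samples are i.i.d.\ and centered, with covariance $\Sigma=U\Lambda U^{\T}$ and $\N{\Sigma^{-1/2}X}_{\psi_2}\le\psi$.
Moreover $1\le p\le q<d$ and $n\ge2C_1q$.
\end{assumption}

For indices $i<j$ we build projectors $A,B$ on $\mathbb{C}^d$ that separate $\lambda_i$ from $\lambda_j$.
The range of $A$ should nearly contain $u_i$ and be nearly orthogonal to $u_j,\dots,u_d$.
The range of $B$ should nearly contain $u_1,\dots,u_i$ and be nearly orthogonal to $u_j$.
Write
\begin{equation}\label{eq:b}
\alpha=\lambda_i,\qquad\beta=\lambda_j,\qquad b=\lambda_j+\frac{C_1}{n}\lambda_{j\sim d}.
\end{equation}
\begin{enumerate}
\item[(a)] If $\beta<\alpha\le32\beta$, let $s=\alpha-\beta$ and $z=\frac{\alpha+\beta}2+\ii s$.
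For $\xi\in\{\alpha,\beta\}$ let $T_\xi=(z-\xi)G(z)-I$, and let $\Pi_\xi$ be the spectral projector of $T_\xi^*T_\xi$ for $[0,\frac1{16}]$.
Put $A=\Pi_\alpha$ and $B=I-\Pi_\beta$.
\item[(b)] If $\alpha>32\beta$ and $\alpha\ge16b$, let $\widehat M=I-(\alpha-b)\re G(-b)$, a real symmetric matrix.
Let $A=B$ be its spectral projector for $(-\infty,4]$.
\item[(c)] In all other cases put $A=B=0$.
\end{enumerate}
We also put $A=B=0$ if the required inverse does not exist.
Algorithm~\ref{alg} combines these projectors for the pairs $(p,q+1),(p-1,q+2),\dots$.

\begin{algorithm}[ht]
\caption{Gap-free estimation of the principal subspace}\label{alg}
\begin{algorithmic}[1]
\STATE Form $\widehat\Sigma$ and $H$. Let $a_*=p\wedge(d-q)$.
\STATE For $a=1,\dots,a_*$, let $A_a,B_a,b_a$ be the objects above for the pair $(i_a,j_a)=(p+1-a,\,q+a)$.
\STATE Over real symmetric matrices $I\succeq W_1\succeq\dots\succeq W_{a_*+1}\succeq0$ with $\tr W_a=d-q+1-a$, minimize
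\[
\sum_{a=1}^{a_*}\bigl(\N{A_aW_aA_a}+\tr(B_a\Delta_a)\bigr),\qquad\Delta_a=W_a-W_{a+1},
\]
subject to $W_a\preceq4b_a(\widehat\Sigma+b_aI)^{-1}$ and $\tr((\widehat\Sigma+b_aI)\Delta_a)\le4b_a$ for $a\le a_*$.
If the program is infeasible, return any $q$-dimensional subspace.
\STATE Select $d-q$ vectors at random from an orthonormal eigenbasis of $W_1$, each with probability equal to its eigenvalue.
Return the span $\widehat\cV$ of the other $q$ vectors.
\end{algorithmic}
\end{algorithm}

Step~3 is a semidefinite program of polynomial size, in which $W_a$ stands for the projector onto $\subspan(u_{q+a},\dots,u_d)$.
Step~4 is the usual rounding to a mixture of projectors, as in \cite{wk}.
To carry it out, lay the eigenvalues end to end on $[0,d-q)$ and select the intervals that meet a uniformly shifted copy of $\mathbb{Z}$.
It gives
\begin{equation}\label{eq:round}
\E[I-\Pi_{\widehat\cV}\mid W_1]=W_1 .
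\end{equation}

\section{Main Results}\label{sec:main}
The upper bound has three steps. We control the resolvent of $H$, use it to separate one pair of eigenvalues, and then add up the pairs.

\subsection{Resolvent of the Weighted Covariance Matrix}
\begin{lemma}\label{lm:resolvent}
Let the samples be distributed as in Assumption~\ref{asm}. There is $c_0\in(0,1)$, depending only on $\psi$, with the following property.
Fix $z\in\mathbb{C}$ outside the spectrum of $\Sigma$ and $L\in\mathbb{R}^{d\times d}$. Put
\[
R=(zI-\Sigma)^{-1},\qquad \rho_k=\frac{\lambda_k(\lambda_k+|z|)}{|z-\lambda_k|^2},\qquad
\delta=\N{L(G(z)-R)L^{\T}},
\]
with $\delta=\infty$ if $G(z)$ does not exist.
Suppose that $\omega>0$ and $r,\kappa\ge1$ satisfy
\[
\N{LR\Sigma^{1/2}}^2\le\omega,\qquad\N{LR\Sigma^{1/2}}_{\F}^2\le\omega r,\qquad
\max_k\rho_k\le\kappa,\qquad\sum_k\rho_k+\kappa r\le c_0n .
\]
Then for $r\le\ell\le c_0n/\kappa$, the event $\mathbb{H}_\ell=\{\delta\le C\omega\sqrt{\ell/n}\}$ satisfies
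\begin{equation}\label{eq:resolvent}
\Prob(\mathbb{H}_\ell^{\mathrm c})\le C\ee^{-c\ell},\qquad
\E[\delta^2\mathbf 1_{\mathbb{H}_\ell}]\le C\omega^2\frac rn .
\end{equation}
\end{lemma}
The lemma does not require $\N{H-\Sigma}$ to be smaller than the distance from $z$ to the spectrum.
In the example of Theorem~\ref{thm:pca} it applies at distance of order $d^{-1/2}$ with $n$ of order $d$.

\subsection{Separation of One Pair of Eigenvalues}
For $i<j$ let $P$ and $Q$ project onto $\subspan(u_1,\dots,u_i)$ and $\subspan(u_j,\dots,u_d)$.
With $A,B,b$ as in Section~\ref{ssec:alg} and $\Omega=b^{1/2}(\Sigma+bI)^{-1/2}\preceq I$, define
\begin{align*}
e(i,j)&=|\Omega(I-A)u_i|^2+\N{AQ}^2+\N{\Omega(I-B)P}^2+|Bu_j|^2,\\
h(i,j)&=\frac1n\Bigl(\sum_{l\ge j}v_{il}+\sum_{k\le i}v_{kj}+(j-i)v_{ij}\Bigr).
\end{align*}
For $j\le n/C_1$, the choice of $b$ gives
\begin{equation}\label{eq:deff}
\sum_k\frac{\lambda_k}{\lambda_k+b}\le j+\frac{\lambda_{j\sim d}}b\le\frac{2n}{C_1}.
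\end{equation}

\begin{lemma}\label{lm:pair}
Under Assumption~\ref{asm}, if $i<j\le n/C_1$, then $\E e(i,j)\le C\,(1\wedge h(i,j))+C\ee^{-cn}$.
\end{lemma}

\subsection{Estimation of the Whole Subspace}
\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, with $m=q-p$, the output of Algorithm~\ref{alg} satisfies
\[
\E\N{\sin\Theta(\cU_*,\widehat\cV)}_{\F}^2
\le C\sum_{a=1}^{a_*}\bigl(1\wedge h(i_a,j_a)\bigr)+C\ee^{-cn}
\le6C\,\Gamma_n(\lfloor m/2\rfloor)+C\ee^{-cn}.
\]
\end{theorem}
\begin{proof}
Let $P_a,Q_a,\Omega_a$ belong to the pair $(i_a,j_a)$. Note that $j_a\le2q\le n/C_1$.
By \eqref{eq:deff} and Lemma~\ref{lm:subg}, the inequalities \eqref{eq:kl} hold for all $b_a$ with probability at least $1-Cp\ee^{-cn}$.
We first work on this event.

The true projectors onto $\subspan(u_{q+a},\dots,u_d)$ are feasible, because
$\N{Q_a(\widehat\Sigma+b_aI)Q_a}\le2(\lambda_{j_a}+b_a)\le4b_a$.
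Hence the optimal value of the program is at most
\begin{equation}\label{eq:opt}
\sum_a\bigl(\N{A_aQ_a}^2+|B_au_{j_a}|^2\bigr).
\end{equation}
Let $(W_a)$ be the computed solution.
We have $W_1=W_a+\sum_{a'<a}\Delta_{a'}$, and $W_{a_*+1}=0$ if $a_*<p$. Therefore
\begin{equation}\label{eq:hooks}
\sum_{i\le p}u_i^{\T}W_1u_i\le\sum_{a=1}^{a_*}\bigl(u_{i_a}^{\T}W_au_{i_a}+\tr(P_a\Delta_a)\bigr).
\end{equation}
The constraints and \eqref{eq:kl} give $W_a\preceq8\Omega_a^2$ and $\N{\Delta_a^{1/2}\Omega_a^{-1}}_{\F}^2\le8$.
Inserting $I=A_a+(I-A_a)$ and $I=B_a+(I-B_a)$, we get
\begin{align*}
u_{i_a}^{\T}W_au_{i_a}&\le2\N{A_aW_aA_a}+16\,|\Omega_a(I-A_a)u_{i_a}|^2,\\
\tr(P_a\Delta_a)=\N{\Delta_a^{1/2}P_a}_{\F}^2&\le2\tr(B_a\Delta_a)+16\,\N{\Omega_a(I-B_a)P_a}^2 .
\end{align*}
Together with \eqref{eq:opt}, this bounds \eqref{eq:hooks} by $16\sum_ae(i_a,j_a)$.
Off the event the loss is at most $p$.
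Now \eqref{eq:loss}, \eqref{eq:round} and Lemma~\ref{lm:pair} give the first inequality, since powers of $p\le n$ are absorbed by the exponential.

For the second inequality, let $m_0=\lfloor m/2\rfloor$ and let $k$ attain the minimum in $\Gamma_n(m_0)$.
Let $V$ be the sum of $v_{ij}$ over the rectangle $\{i\le p-k,\ j>p+m_0+k\}$.
The terms with $a\le2k$ contribute at most $2k$.
For $a>2k$, the first two sums in $h(i_a,j_a)$ lie in row $i_a$ and column $j_a$ of the rectangle.
That row also contains the entries $v_{i_al}\ge v_{i_aj_a}$ with $p+m_0+k<l\le j_a$, and their number is
\[
m-m_0+a-k\ge\frac{m+a}2\ge\frac{j_a-i_a}4 .
\]
Different $a$ use different rows and different columns.
Thus $\sum_{a>2k}h(i_a,j_a)\le6V/n$, and the whole sum is at most $2k+6V/n\le6\Gamma_n(m_0)$.
\end{proof}

\subsection{Lower Bound and Gap-free Feature}
We use Wahl's equivariant Cram\'er--Rao argument \cite{wahl}, with a counting step that accounts for the spare dimensions.

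\begin{theorem}\label{thm:lower}
For all $\Lambda$, $n\ge1$, $p\ge1$ and $0\le m<d-p$, we have $\cR_n(m)\ge\Gamma_n(2m)/72$.
This remains true if the supremum in \eqref{eq:risk} is restricted to Gaussian distributions.
\end{theorem}
\begin{proof}
Given an estimator, rotate the samples by an independent Haar orthogonal matrix, apply the estimator, and rotate the result back.
The new estimator is equivariant in law.
Its risk $\varepsilon$ under $N(0,\Lambda)$ is at most the worst Gaussian risk of the original one.
Let $W=I-\Pi_{\widehat\cV}$ and $\mu_k=\E W_{kk}$ under $N(0,\Lambda)$.
Since $\tr W=d-p-m$,
\begin{equation}\label{eq:mass}
\sum_{i\le p}\mu_i=\varepsilon,\qquad\sum_{j>p}(1-\mu_j)=m+\varepsilon .
\end{equation}

Let $O_\theta$ be the rotation by $\theta$ in the coordinate plane $(i,j)$.
Under $N(0,O_\theta\Lambda O_\theta^{\T})$ the mean of $W$ is $O_\theta(\E W)O_\theta^{\T}$.
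Its $(i,j)$ entry has derivative $\pm(\mu_i-\mu_j)$ at $\theta=0$.
The Fisher information of the $n$ samples is $n(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)$.
As $W$ is bounded, the Cram\'er--Rao inequality applies and gives
\begin{equation}\label{eq:cr}
(\mu_i-\mu_j)^2\le\frac n{v_{ij}}\,\E W_{ij}^2 .
\end{equation}

Let $k=\lfloor8\varepsilon\rfloor$, $\mathcal I=\{i\le p:\mu_i\le\frac18\}$ and $\mathcal J=\{j>p:\mu_j\ge\frac14\}$.
By \eqref{eq:mass}, $\mathcal I$ omits at most $k$ of the indices $i\le p$.
Likewise $\mathcal J$ omits at most $\lfloor\frac43(m+\varepsilon)\rfloor\le2m+k$ of the indices $j>p$.
On $\mathcal I\times\mathcal J$, \eqref{eq:cr} shows that $v_{ij}$ is finite and $\E W_{ij}^2\ge v_{ij}/(64n)$.
For $i\le p<j$, the number $v_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$.
Using $W=W^2$, we obtain
\[
\varepsilon=\sum_{i\le p}\sum_{l=1}^d\E W_{il}^2
\ge\frac1{64n}\sum_{\mathcal I\times\mathcal J}v_{ij}
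\ge\frac1{64n}\sum_{i\le p-k}\ \sum_{j>p+2m+k}v_{ij}.
\]
Hence $\Gamma_n(2m)\le k+64\varepsilon\le72\varepsilon$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}.
The exponential term cannot be dropped.
If a Gaussian vector is multiplied by $\sqrt2$ times an independent fair Bernoulli variable, all samples vanish with probability $2^{-n}$.
Thus $\cR_n(m)\ge2^{-n}p(d-q)/d$, however small $\Gamma_n$ is.
Also, $\Gamma_n(2m)$ cannot be replaced by $\Gamma_n(m)$: for $\Lambda=I$, $p=1$ and $q=d-1$, the risk is $1/d$ and $\Gamma_n(m)=1$.

For regular spectra the factor of two in $m$ affects only constants.
Let $\lambda_k=k^{-\tau}$ with $\tau>1$, and let $d\ge8q$.
Then $v_{ij}\asymp(i/j)^\tau j^2/(j-i)^2$.
For $k\le p/2$, the double sums in both $\Gamma_n(2m)$ and $\Gamma_n(\lfloor m/2\rfloor)$ have the order $p^2(p/q)^{\tau-1}\ln(2+p/(m+k+1))$.
Up to constants the best $k$ is $\lfloor p^2/n\rfloor$ if $m\le p$, and zero otherwise. So for all $n\ge Cq$,
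\[
\cR_n(m)\asymp\frac{p^2}n\Bigl(\frac pq\Bigr)^{\tau-1}\ln\Bigl(2+\frac p{m+1}\wedge\frac np\Bigr),
\]
with constants depending on $\tau$ and $\psi$.
For comparison, \eqref{eq:phi} has the order $p^3/n$ here, and the condition $n\gtrsim\mathbf r^2$ requires $n\gtrsim p^2\ln^2p$.

\subsection{Suboptimality of Offline PCA}
\begin{theorem}\label{thm:pca}
Fix $p\le q$. Let $\Lambda$ have $p$ eigenvalues equal to $1$, then $q$ equal to $1-d^{-1/2}$, and the rest equal to $\frac12$.
Let $d\to\infty$ with $n/d\to\infty$ and $n/d^{3/2}\to0$.
Then $\cR_n(q-p)=O(d/n)\to0$.
However, for some distribution in the class of \eqref{eq:risk}, the $q$ leading eigenvectors of $\widehat\Sigma$ are all orthogonal to $\cU_*$ with probability tending to one.
\end{theorem}
\begin{proof}
Since $\sum_{i\le p<j}v_{ij}\le p(q+2)d$, the first claim follows from Theorem~\ref{thm:upper}.

To define $X$, draw a vector from $N(0,2\Lambda)$. According to a fair coin, set either its first $p$ or its last $d-p$ coordinates to zero.
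The covariance is $\Lambda$.
Given the coin, each unit marginal of $\Lambda^{-1/2}X$ is Gaussian with variance at most $2$, so $\N{\Lambda^{-1/2}X}_{\psi_2}\le3$.

The matrix $\widehat\Sigma$ is block diagonal, and its $p\times p$ block has eigenvalues $1+O_{\mathrm P}(n^{-1/2})$.
The other block is formed from $n_0=n/2+O_{\mathrm P}(\sqrt n)$ samples. Its nonzero eigenvalues are those of
\[
\frac2n(1-d^{-1/2})Z_1Z_1^{\T}+\frac1nZ_2Z_2^{\T},
\]
where $Z_1\in\mathbb{R}^{n_0\times q}$ and $Z_2\in\mathbb{R}^{n_0\times(d-p-q)}$ are independent standard Gaussian matrices.
Compress this matrix to the range of $Z_1$.
The first term has eigenvalues $1-d^{-1/2}+O_{\mathrm P}(n^{-1/2})$.
The second is $1/n$ times a $q\times q$ Wishart matrix with $d-p-q$ degrees of freedom, so its eigenvalues are $(1+o_{\mathrm P}(1))d/n$.
Now $d/n\gg d^{-1/2}\gg n^{-1/2}$.
By the min-max principle, with probability tending to one the second block has $q$ eigenvalues above the entire spectrum of the first.
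\end{proof}
For this spectrum $\varphi(\Lambda)\asymp d^{3/2}$.
Thus offline PCA fails in the range where the bound \eqref{eq:phi} for Oja's algorithm is uninformative, although consistent estimation is possible there.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lm:resolvent}}
As in \cite{liang}, we compute the increment due to one sample by the Sherman--Morrison formula, and stop the process when it leaves a good region.
The process is a resolvent along a path from $\Sigma$ to $H$; compare the martingale method for Wigner matrices in \cite{sw}.
It suffices to prove the first bound in \eqref{eq:resolvent}, because the second follows by integrating the tail from $r$ to $\ell$.

\paragraph{Setup.}
Let $\nu=\theta\sqrt n$, where $\theta\in(0,1)$ is a small constant. We choose $\theta$ first and $c_0$ afterwards.
Until the last paragraph, $C$ depends on neither of them.

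Rescaling $L$ multiplies $\delta$ and $\omega$ by the same factor, so assume $\omega\ell=c_0n$.
Then each of the matrices $K=(\Sigma+|z|I)^{1/2}R\Sigma^{1/2}$ and $K=LR\Sigma^{1/2}$ satisfies
\begin{equation}\label{eq:start}
\N K_{\F}^2+\ell\N K^2\le2c_0n .
\end{equation}
This remains true if $\ell$ is rounded down to an even integer, and the claim is trivial for bounded $\ell$.
We may therefore assume that $\ell$ is even, $4\le\ell\le n$, and $\nu\ge1$.

For a real standard Gaussian vector $g$, define the norm $\tn K=(\E_g|Kg|^\ell)^{1/\ell}$. It satisfies
\begin{equation}\label{eq:norm}
\N K_{\F}\le\tn K,\qquad\sqrt\ell\,\N K\le C\tn K,\qquad\tn K\le C(\N K_{\F}+\sqrt\ell\,\N K).
\end{equation}
The first bound is Jensen's inequality, the second follows by testing $Kg$ against a top left singular vector, and the third is \eqref{eq:hkz}.

Let
\[
H_t=\Sigma+\frac1n\sum_{t'\le t}\bigl(w_{t'}X^{(t')}(X^{(t')})^{\T}-\Sigma\bigr),\qquad G_t=(zI-H_t)^{-1},
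\]
so that $G_0=R$ and $G_n=G(z)$. As long as $G_t$ exists, put
\[
\cF_t=\begin{bmatrix}\Sigma^{1/2}G_t\Sigma^{1/2}&\Sigma^{1/2}G_tL_1^{\T}\\ L_1G_t\Sigma^{1/2}&L_1(G_t-R)L_1^{\T}\end{bmatrix},
\qquad L_1=\begin{bmatrix}(\Sigma+|z|I)^{1/2}\\ L\end{bmatrix}.
\]
By \eqref{eq:start} and \eqref{eq:norm}, we have $\tn{\cF_0}\le\nu/4$ if $c_0$ is small enough.
We show that $\tn{\cF_t}$ is likely to stay below $\nu$.

\paragraph{Increment of one step.}
Condition on the first $t$ samples and weights, and suppose that $\tn{\cF_t}\le\nu$. Then
\begin{equation}\label{eq:good}
\N{\cF_t}_{\F}\le\nu,\qquad\N{\cF_t}\le C\nu/\sqrt\ell .
\end{equation}
Let $F=\Sigma^{1/2}G_t\Sigma^{1/2}$.
Since $\lambda_k/(\lambda_k+|z|)\le\rho_k$ and $\sum_k\rho_k\le\N{\cF_0}_{\F}^2\le\nu^2$,
\[
\N F_*\le\N{\Sigma^{1/2}(\Sigma+|z|I)^{-1/2}}_{\F}\,\N{(\Sigma+|z|I)^{1/2}G_t\Sigma^{1/2}}_{\F}\le\nu^2 .
\]
The matrix $J=(I+F/n)^{-1}$ exists, with $\N J\le2$ and $\N{J-I}\le2\nu/n$. Write
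\[
Y=\Sigma^{-1/2}X^{(t+1)},\qquad w=w_{t+1},\qquad\zeta=\frac1nY^{\T}FJY .
\]
Take $k=\sqrt{n\ell}$ in \eqref{eq:hkz}. Then $\N\zeta_{L^k}\le C(\theta^2+\theta)\le1/(4\ee)$ for small $\theta$, and hence
\begin{equation}\label{eq:zeta}
\Prob(|\zeta|>\tfrac14)\le\ee^{-\sqrt{n\ell}} .
\end{equation}

By the Woodbury formula, $G'=(zI-H_t+\Sigma/n)^{-1}$ exists and
\[
G'=G_t-\frac1nG_t\Sigma^{1/2}J\Sigma^{1/2}G_t,\qquad G'\Sigma^{1/2}=G_t\Sigma^{1/2}J .
\]
In particular $\frac1n(X^{(t+1)})^{\T}G'X^{(t+1)}=\zeta$. Define
\[
N=\mathbf 1_{\{|\zeta|\le1/4\}}\Bigl(\frac w{1-w\zeta}JYY^{\T}J-J\Bigr).
\]
If $|\zeta|\le\frac14$, the Sherman--Morrison formula shows that $G_{t+1}$ exists and equals $G_t+\frac1nG_t\Sigma^{1/2}N\Sigma^{1/2}G_t$. Consequently
\begin{equation}\label{eq:recursion}
\cF_{t+1}=\cF_t+\frac1n\,\cF_t\begin{bmatrix}N&0\\0&0\end{bmatrix}\cF_t .
\end{equation}
Averaging first over $w$ by \eqref{eq:weight}, and then over $Y$, gives
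\[
\E N=J^2-J-\E\bigl[\mathbf 1_{\{|\zeta|>1/4\}}(JYY^{\T}J-J)\bigr].
\]
The marginals of $Y$ have bounded fourth moments, so the last term has norm at most $C\Prob(|\zeta|>\frac14)^{1/2}\le C/n$. Thus
\begin{equation}\label{eq:mean}
\N{\E N}\le C\nu/n .
\end{equation}

\paragraph{Growth of the norm.}
Define $\cF_{t+1}$ by \eqref{eq:recursion} also when $|\zeta|>\frac14$.
Fix a vector $g$. If $\cF_tg=0$, then $\cF_{t+1}g=0$.
Otherwise let $y=\cF_tg/|\cF_tg|$, let $y_1$ consist of its first $d$ entries, and let $\cF'$ consist of the first $d$ columns of $\cF_t$. Then
\[
|\cF_{t+1}g|^2=|\cF_tg|^2(1+Z),\qquad Z=2\re(y^*x)+|x|^2,\qquad x=\frac1n\cF'Ny_1 .
\]
By \eqref{eq:weight},
\[
n|y^*x|\le4|y^*\cF'JY|\,|Y^{\T}Jy_1|+2\N{\cF_t},\qquad
n|x|\le4|\cF'JY|\,|Y^{\T}Jy_1|+2\N{\cF_t}.
\]
For $1\le k\le\ell$, the Cauchy--Schwarz inequality, \eqref{eq:hkz} and \eqref{eq:good} yield
\[
\N{y^*x}_{L^k}\le\frac{Ck\nu}{n\sqrt\ell},\qquad\bigl\||x|^2\bigr\|_{L^k}\le\frac{Ck\nu^2}{n^2}.
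\]
Since $\nu\sqrt\ell\le n$, it follows that $\N Z_{L^k}\le Ck\nu/(n\sqrt\ell)$.
By \eqref{eq:mean} we also have $\E Z\le C\nu^2/n^2$.
Expanding the power and using $\binom{\ell/2}k\le(\ee\ell/2k)^k$, we get
\[
\E(1+Z)^{\ell/2}\le1+\frac{C\ell\nu^2}{n^2}+\sum_{k=2}^{\ell/2}\Bigl(\frac{C\nu\sqrt\ell}n\Bigr)^k\le1+\frac{C\theta^2\ell}n .
\]
The last step uses $C\nu\sqrt\ell/n\le C\theta\le\frac12$.
Integration over the Gaussian vector $g$ gives the conditional estimate
\begin{equation}\label{eq:growth}
\E\tn{\cF_{t+1}}^\ell\le\Bigl(1+\frac{C\theta^2\ell}n\Bigr)\tn{\cF_t}^\ell .
\end{equation}

\paragraph{The whole process.}
Freeze $\cF_t$ permanently as soon as $\tn{\cF_t}>\nu$ or the next sample has $|\zeta|>\frac14$.
The frozen process satisfies \eqref{eq:growth} at every step. For small $\theta$,
\[
\E\tn{\cF_n}^\ell\le\ee^{C\theta^2\ell}(\nu/4)^\ell\le(\nu/2)^\ell .
\]
So the norm exceeds $\nu$ at some time $t\le n$ with probability at most $2^{-\ell}$.
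By \eqref{eq:zeta}, the other cause of freezing has probability at most
$n\ee^{-\sqrt{n\ell}}\le n\ee^{-\sqrt n/2}\ee^{-\ell/2}\le C\ee^{-\ell/2}$.
Outside these events $G(z)$ exists, and $L(G(z)-R)L^{\T}$ is a block of $\cF_n$.
By \eqref{eq:good} and the normalization of $\omega$, we conclude that $\delta\le C\sqrt{n/\ell}\le C\omega\sqrt{\ell/n}$. \qed

\subsection{Proof of Lemma~\ref{lm:pair}}
Write $e=e(i,j)$ and $h=h(i,j)$.
Since $e\le4$, we may assume that $h$ is smaller than any prescribed constant.
This excludes case~(c). Indeed, in that case either $\alpha=\beta$ and $h=\infty$, or $b-\beta>\alpha/32$ and
$h\ge\lambda_{j\sim d}/(n\alpha)\ge1/(32C_1)$.

\paragraph{Case (a).}
Take $L=\sqrt s\,I$, so that $\delta=s\N{G(z)-R}$.
The matrix $T_\xi^0=(z-\xi)R-I=(\Sigma-\xi I)R$ satisfies $\N{T_\xi^0}\le3$ and $\N{T_\xi-T_\xi^0}\le2\delta$.
As $T_\alpha^0u_i=T_\beta^0u_j=0$,
\[
|(I-A)u_i|\le4|T_\alpha u_i|\le8\delta,\qquad|Bu_j|\le4|T_\beta u_j|\le8\delta .
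\]
For $\lambda\le\beta$ we have $|z-\lambda|\le2(\alpha-\lambda)$, so $(T_\alpha^0)^*T_\alpha^0\succeq\frac14I$ on the range of $Q$.
Similarly $(T_\beta^0)^*T_\beta^0\succeq\frac14I$ on the range of $P$.
If $\delta\le1$, Lemma~\ref{lm:dk} gives $\N{AQ}+\N{(I-B)P}\le C\delta$.
Hence $e\le C(1\wedge\delta^2)$ in all cases.

We now check the hypotheses of Lemma~\ref{lm:resolvent}. From $\alpha\le32\beta$,
\[
\frac{\alpha\lambda_k}{|z-\lambda_k|^2}\le
\begin{cases}128\,v_{kj},&k\le i,\\ 32\,v_{ij},&i<k<j,\\ 4\,v_{ik},&k\ge j,\end{cases}
\qquad\text{and so}\qquad\sum_k\frac{\alpha\lambda_k}{|z-\lambda_k|^2}\le128\,nh .
\]
Also $\lambda_k/|z-\lambda_k|^2\le2\alpha/s^2$, because $\lambda_k\le\alpha+|z-\lambda_k|$ and $|z-\lambda_k|\ge s$.
Since $|z|\le2\alpha$, we have $\rho_k\le4\alpha\lambda_k/|z-\lambda_k|^2$ if $\lambda_k\le2\alpha$, and $\rho_k\le8$ otherwise.
We can therefore take
\[
\omega=\frac{2\alpha}s,\qquad r=\frac{64nhs^2}{\alpha^2},\qquad\kappa=\frac{8\alpha^2}{s^2}.
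\]
From $nh\ge v_{ij}\ge\alpha^2/(32s^2)$ we get $r\ge2$ and $\kappa\le256nh$.
Moreover $\sum_k\rho_k+\kappa r\le1024nh+8i\le c_0n$ when $h$ is small and $C_1$ is large.
With $\ell=c_0n/\kappa$, Lemma~\ref{lm:resolvent} gives
\[
\E(1\wedge\delta^2)\le\frac{C\omega^2r}n+C\ee^{-c\ell}\le Ch+\frac{C\kappa}n\le Ch .
\]

\paragraph{Case (b).}
Here we use a relative perturbation bound, which gains the factor $b/\alpha$.
Take $z=-b$ and
\[
M=(\Sigma+\alpha I)(\Sigma+bI)^{-1}=I-(\alpha-b)R,\qquad L=(\alpha-b)^{1/2}M^{-1/2}.
\]
Then $\N{M^{-1/2}(\widehat M-M)M^{-1/2}}\le\delta$.
Suppose that $\delta\le\frac12$, so that $M\preceq2\widehat M$.
We have $M\preceq2I$ on the range of $P$, and $M\succeq\frac\alpha{2b}I\succeq8I$ on the range of $Q$.
The matrices $K_1=M^{1/2}QA$ and $K_2=\widehat M^{1/2}(I-A)P$ satisfy
\begin{align*}
K_1&=M^{-1/2}Q(M-\widehat M)A+(M^{-1}Q)\,K_1\,(\widehat MA),\\
K_2&=\widehat M^{-1/2}(I-A)(\widehat M-M)P+(\widehat M^{-1}(I-A))\,K_2\,(MP).
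\end{align*}
In each identity, the norm of the last term is at most half the norm of the left side.
The first terms have norms at most $\sqrt8\,\delta$ and $2\delta$ respectively.
Thus $\N{K_1}+\N{K_2}\le C\delta$.
Since $\N{M^{-1/2}Q}^2\le2b/\alpha$ and $\Omega^2\preceq(b/\alpha)M\preceq(2b/\alpha)\widehat M$,
\[
\N{AQ}^2+\N{\Omega(I-A)P}^2\le C\delta^2b/\alpha .
\]
As $B=A$, these two terms also dominate the other two terms of $e$.
So $e\le C\delta^2b/\alpha$ whenever $\delta\le\frac12$.

The squared singular values of $LR\Sigma^{1/2}$ are
\[
\frac{(\alpha-b)\lambda_k}{(\lambda_k+\alpha)(\lambda_k+b)}\le1\wedge\frac\alpha{\lambda_k}\wedge\frac{\lambda_k}b ,
\]
and $\rho_k=\lambda_k/(\lambda_k+b)$. We can therefore take
\[
\omega=\kappa=1,\qquad r=\sum_{k\le i}\frac\alpha{\lambda_k}+(j-i)+\frac{\lambda_{j\sim d}}b .
\]
By \eqref{eq:deff}, both $r$ and $\sum_k\rho_k$ are at most $2n/C_1$.
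Choose $\ell=c_1n$, with $c_1\le c_0$ so small that $\delta\le\frac12$ on $\mathbb{H}_\ell$, and require $C_1\ge4/c_1$.
Lemma~\ref{lm:resolvent} then gives
\[
\E e\le\frac{Cbr}{\alpha n}+C\ee^{-cn}.
\]
Finally, by \eqref{eq:b}, $j\le n/C_1$ and $\lambda_l/\lambda_k\le v_{kl}$ for $k<l$,
\[
\frac{br}\alpha\le\sum_{k\le i}\frac\beta{\lambda_k}+(j-i)\frac\beta\alpha+(b-\beta)\frac j\alpha+\frac{\lambda_{j\sim d}}\alpha
\le\sum_{k\le i}\frac\beta{\lambda_k}+(j-i)\frac\beta\alpha+\frac{2\lambda_{j\sim d}}\alpha\le2nh .
\]
This proves the lemma. \qed

\section{Conclusion}\label{sec:conclusion}
For sub-Gaussian data and $n\ge Cq$, the optimal error of gap-free principal subspace estimation is described by \eqref{eq:main} for every spectrum.
This rate can be polynomially smaller than the bound \eqref{eq:phi} for Oja's algorithm, and it can tend to zero where offline PCA fails completely.
Matching offline PCA is therefore not enough to be optimal for a given spectrum.

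Two questions about the result remain open here.
The first is whether the same rate can be attained without knowing $\Lambda$.
The second is the exact dependence on $m$ for spectra, such as exponentially decaying ones, for which $\Gamma_n(2m)$ and $\Gamma_n(\lfloor m/2\rfloor)$ have different orders.

\end{document}
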